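# A short proof of solvability of the scalar stochastic Riccati equation with bounded random parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scalar *stochastic Riccati equation* (SRE) that governs quadratic hedging and mean-variance portfolio selection in an incomplete Brownian market. The main theorem of Lim (2001) asserts that this equation has exactly one solution $p(\cdot)$ that is bounded and bounded away from zero. Its hypotheses are that the coefficients are bounded, the terminal value is bounded and bounded away from zero, and the matrix $H$ in the quadratic term satisfies $0\le H\le I$. We give a short, self-contained proof of the full theorem. An auxiliary Brownian motion turns $H$ into an orthogonal projection, after which the solution is the ratio of two martingales obtained from one projection in $L^2$. The proof involves no approximation of the equation, fixed point, comparison theorem or BMO estimate, and it quotes no result on backward equations.

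**Key words**– stochastic Riccati equation; backward stochastic differential equations; quadratic hedging; incomplete markets; projection theorem; dilation.

## 1 Introduction

The subject of this paper is the solvability of the scalar *stochastic Riccati equation* (SRE) with bounded random parameters. This is a backward stochastic differential equation (BSDE) for a pair $(p(\cdot),\Lambda(\cdot))$, whose drift contains the singular, quadratically growing term $\Lambda'H\Lambda/p$. Theorem 5.1 of Lim (2001) asserts existence and uniqueness for every random matrix $0\le H\le I$, provided that $p(\cdot)$ and its terminal value are bounded and bounded away from zero. Our contribution is a short proof of that theorem from basic stochastic calculus.

One approach to the SRE rests on the general theory of quadratic BSDEs. Lim (2001) freezes the denominator, solves a sequence of quadratic BSDEs using Lepeltier and San Martin (1998) and Kobylanski (2000), and proves that the sequence converges. Huang, Shao, Wang and Zhang (2026) obtain geometric convergence for an iteration of this kind, again using Kobylanski's theorem at each step. It is quicker to truncate the equation, or to pass to $\log p$, and quote that theorem once; see Hu and Zhou (2005). The work is then done by the quoted theorem, whose proof requires Lipschitz approximations, comparison, and strong convergence of the martingale integrands. Kohlmann and Tang (2002) carry out such an approximation for the SRE itself. Tevzadze (2008) treats quadratic BSDEs by a contraction in BMO for small data, followed by a splitting of the terminal value and repeated changes of measure.

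A second approach starts from a linear-quadratic (LQ) control problem. Tang (2003) constructs the solution of the SRE as the ratio of the adjoint process to the optimal state; see also Du (2015) and Sun, Xiong and Yong (2021). Tang (2015) uses dynamic programming instead. In finance, the corresponding projection argument underlies the variance-optimal martingale measure; see Delbaen and Schachermayer (1996), Gouriéroux, Laurent and Pham (1998) and Černý and Kallsen (2007). Mania and Tevzadze (2006) study the related factorization of a terminal value into exponentials of orthogonal martingales. For the equation considered here, the ratio construction applies directly when $H$ is an orthogonal projection.

We observe that this special case implies the general one. A matrix $0\le H\le I$ is the upper left block of an orthogonal projection of twice the size (see Halmos (1950)). We therefore double the dimension of the Brownian motion and solve the enlarged equation. Uniqueness then forces its solution to be independent of the added noise. The only tools needed are the projection theorem, Itô's formula, Girsanov's theorem for a bounded drift, and martingale representation.

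The ideas in our treatment of the projection case are not new. They are a scalar form of the method of Tang (2003), and the argument that the denominator does not vanish is closest to Lemma 4.2 of Du (2015). In the scalar setting they reduce to a few lines, which we give in full. The interpretation of the matrix in a quadratic generator as a correlation is also known; see Frei, Malamud and Schweizer (2011). To our knowledge, the use of a dilation, followed by removal of the added noise, has not appeared as a proof of solvability.

The paper is arranged as follows. Section 2 introduces the equation and the assumptions. Section 3 states and proves the theorem. In Section 4 we specialize it to the hedging problem and extend it to any bounded symmetric $H$. Section 5 concludes.

## 2 Problem formulation

### Notation

Fix $0<T<\infty$. Let $W(\cdot)$ be an $n$-dimensional standard Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and let $\{\mathcal F_t\}$ be its augmented filtration. All processes are progressively measurable. A prime denotes transposition, and we often omit the time argument. We write:

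- $L^2_{\mathcal F}(0,T;\mathbb R^n)$ for the processes $f(\cdot)$ with $E\int_0^T|f|^2dt<\infty$;
- $L^\infty_{\mathcal F}(0,T;\mathbb R^{k\times l})$ for the bounded $\mathbb R^{k\times l}$-valued processes.

### The Riccati equation

The equation of interest is

$$
\begin{cases}
dp(t)=-\Big\{A(t)p(t)+B(t)\Lambda(t)-\dfrac{1}{p(t)}\Lambda(t)'H(t)\Lambda(t)\Big\}dt+\Lambda(t)'dW(t),\\[2mm]
p(T)=\gamma .
\end{cases}\tag{1}
$$

As in Lim (2001), a *solution* is a pair $(p(\cdot),\Lambda(\cdot))$ that satisfies (1), with $p(\cdot)$ continuous and adapted, and

$$
c\le p(\cdot)\le C\ \text{ for some constants } 0<c\le C<\infty,\qquad \Lambda(\cdot)\in L^2_{\mathcal F}(0,T;\mathbb R^n).\tag{2}
$$

The following is Assumption (A2) of Lim (2001), with $n=m+d$.

**Assumption (A):**

$$
\begin{cases}
A(\cdot)\in L^\infty_{\mathcal F}(0,T;\mathbb R),\quad B(\cdot)\in L^\infty_{\mathcal F}(0,T;\mathbb R^{1\times n}),\\
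H(\cdot)\in L^\infty_{\mathcal F}(0,T;\mathbb R^{n\times n}),\quad 0\le H(\cdot)\le I,\\
\gamma \text{ is } \mathcal F_T\text{-measurable and bounded, and } \gamma\ge\delta \text{ for some constant } \delta>0 .
\end{cases}
$$

Only the symmetric part of $H$ enters (1), so we take $H$ to be symmetric.

## 3 Existence of solutions

The main result is Theorem 5.1 of Lim (2001), with uniqueness stated for both components.

**Theorem 3.1** *Under (A), the SRE (1) has exactly one solution $(p(\cdot),\Lambda(\cdot))$ in the class (2).*

### Preliminaries

Let $\alpha(t)=\exp\int_0^tA\,dr$. The map $(p,\Lambda)\mapsto(\alpha p,\alpha\Lambda)$ is a bijection from the solutions of (1) to the solutions of the same equation with $A=0$ and terminal value $\alpha(T)\gamma$. The new data satisfy (A), so we assume $A=0$ for the rest of this section. Fix constants with $0<a\le\gamma\le b$ and $|B|\le\beta$. With $d\widehat W=dW-B'dt$, the equation reads

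$$
dp=\frac{\Lambda'H\Lambda}{p}\,dt+\Lambda'd\widehat W,\qquad p(T)=\gamma.\tag{3}
$$

We will need to start the equation at an arbitrary time $s\in[0,T)$. Call a filtration $\{\mathcal F_t\}_{s\le t\le T}$ *Brownian from time $s$* if:

- the increments of $W$ after time $s$ are independent of $\mathcal F_s$;
- $\mathcal F_t$ is generated by $\mathcal F_s$, the increments of $W$ on $[s,t]$, and the null sets.

The $\sigma$-field $\mathcal F_s$ is otherwise arbitrary. Assumption (A) and the notion of a solution carry over to $[s,T]$ unchanged.

For such a filtration, define

$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big\{\int_s^TB\,dW-\frac12\int_s^T|B|^2dt\Big\}.
$$

We use two textbook facts (Jacod and Shiryaev (2003), Chapter III). Since $B$ is bounded, $\mathbb Q$ is a probability measure equivalent to $\mathbb P$, and $\widehat W$ is a $\mathbb Q$-Brownian motion on $[s,T]$. Moreover, every square-integrable $\mathbb Q$-martingale $M$ has the form $M(t)=M(s)+\int_s^tw'd\widehat W$ with $E^{\mathbb Q}\int_s^T|w|^2dt<\infty$.

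### Solvability

The proof has two steps.

1. **Projection case:** When $H$ is an orthogonal projection, we solve a linear system (Proposition 3.1) and take the ratio of its two components (Proposition 3.2).
2. **Main result:** We reduce a general $H$ to this case by adding noise, and show that the solution does not depend on the added noise.

#### Projection case:

**Proposition 3.1** *Suppose that the filtration is Brownian from time $s$, that (A) holds on $[s,T]$, and that $H(\cdot)$ takes values in the orthogonal projections. Then there is exactly one pair $(X(\cdot),Y(\cdot))$ of square-integrable $\mathbb Q$-martingales on $[s,T]$ such that*

$$
\begin{cases}
dX=u'd\widehat W,\quad Hu=u,\quad X(s)=1,\\
dY=v'd\widehat W,\quad Hv=0,\quad Y(T)=\gamma X(T).
\end{cases}\tag{4}
$$

*It satisfies*

$$
aX^2\le XY,\qquad Y^2\le b\,XY.\tag{5}
$$

**Proof:** By the Itô isometry,

$$
K=\Big\{\int_s^Tw'd\widehat W\ :\ Hw=w,\ \ E^{\mathbb Q}\!\int_s^T|w|^2dt<\infty\Big\}
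$$

is a closed subspace of $L^2(\mathcal F_T,\mathbb Q)$. The pairs of square-integrable martingales with $Y(T)=\gamma X(T)$ are exactly

$$
X(t)=E^{\mathbb Q}[\xi\mid\mathcal F_t],\qquad Y(t)=E^{\mathbb Q}[\gamma\xi\mid\mathcal F_t],\qquad \xi\in L^2(\mathcal F_T,\mathbb Q).
$$

The first line of (4) says that $\xi\in1+K$. For $\eta=\int_s^Tw'd\widehat W$ we have $E^{\mathbb Q}[\gamma\xi\eta]=E^{\mathbb Q}\int_s^Tv'w\,dt$. Hence $Hv=0$ if and only if $E^{\mathbb Q}[\gamma\xi\eta]=0$ for all $\eta\in K$ (take $w=Hv$ for the "if" part).

Since $a\le\gamma\le b$, the form $E^{\mathbb Q}[\gamma\xi\eta]$ is an inner product equivalent to the usual one. By the projection theorem, exactly one element of $1+K$ is orthogonal to $K$ in this inner product. This proves the first claim.

Next, $u'v=u'Hv=0$, so $XY$ is a $\mathbb Q$-martingale. Its terminal value is $\gamma X(T)^2=Y(T)^2/\gamma$, which is at least $aX(T)^2$ and at least $Y(T)^2/b$. The conditional Jensen inequality gives (5) for each $t$, and continuity gives it for all $t$ simultaneously. ∎

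**Proposition 3.2** *Under the hypotheses of Proposition 3.1, $X(\cdot)$ is strictly positive, and*

$$
p=\frac YX,\qquad \Lambda=\frac{v-pu}{X}\tag{6}
$$

*is the unique solution of (3) on $[s,T]$.*

**Proof:** *Existence.* Let $\tau$ be the first zero of $X$ in $[s,T]$, with $\tau=\infty$ if there is none. For $t<\tau$, define $(p,\Lambda)$ by (6). Dividing (5) by $X^2$ gives $a\le p\le b$.

By (4), $H\Lambda=-pu/X$, and so $\Lambda'H\Lambda=|H\Lambda|^2=p^2|u|^2/X^2$. Itô's formula and $u'v=0$ now give, for $t<\tau$,

$$
dp=\frac{p|u|^2}{X^2}\,dt+\Lambda'd\widehat W=\frac{\Lambda'H\Lambda}{p}\,dt+\Lambda'd\widehat W,\qquad
\frac{dX}{X}=-\frac{(H\Lambda)'}{p}\,d\widehat W.\tag{7}
$$

It remains to show that $\Lambda$ is square integrable under $\mathbb P$ and that $\tau=\infty$. One estimate gives both. By (7),

$$
d(p^2)=\big\{|\Lambda|^2+2\Lambda'H\Lambda-2pB\Lambda\big\}dt+2p\Lambda'dW,
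$$

and the expression in braces is at least $\frac12|\Lambda|^2-2b^2\beta^2$. Let $\tau_k$ be the first time at which $X\le1/k$ or $\int_s^t|\Lambda|^2dr\ge k$, capped at $T$. Then $\tau_k\uparrow\tau\wedge T$. Integrating up to $\tau_k$, taking $\mathbb P$-expectations and using monotone convergence, we obtain

$$
E\int_s^{\tau\wedge T}|\Lambda|^2dt\le2b^2+4b^2\beta^2T.\tag{8}
$$

By the second equation in (7),

$$
\log X(t)=-\int_s^t\frac{(H\Lambda)'}{p}\,d\widehat W-\frac12\int_s^t\frac{|H\Lambda|^2}{p^2}\,dr,\qquad t<\tau .
$$

By (8) and $p\ge a$, the right side has a finite limit almost surely as $t\uparrow\tau\wedge T$. Hence $X(\tau\wedge T)>0$, which forces $\tau=\infty$. Since $p(T)=\gamma$, the pair (6) is a solution.

*Uniqueness.* Let $(\bar p,\bar\Lambda)$ be any solution, with $c\le\bar p\le C$. Define

$$
d\bar X=-\bar X\,\frac{(H\bar\Lambda)'}{\bar p}\,d\widehat W,\quad \bar X(s)=1,\qquad \bar Y=\bar p\bar X .
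$$

Itô's formula gives $d\bar Y=\bar X\,((I-H)\bar\Lambda)'d\widehat W$. Thus $(\bar X,\bar Y)$ is a pair of local $\mathbb Q$-martingales satisfying (4).

Their integrands are orthogonal, so $\bar X\bar Y=\bar p\bar X^2$ is a nonnegative local martingale, hence a supermartingale. Therefore $E^{\mathbb Q}\bar X(\sigma)^2\le C/c$ for every stopping time $\sigma$ with values in $[s,T]$. Since also $|\bar Y|\le C|\bar X|$, both $\bar X$ and $\bar Y$ are square-integrable martingales.

Proposition 3.1 gives $(\bar X,\bar Y)=(X,Y)$, so $\bar p=p$. Comparing martingale parts gives $\bar\Lambda=\Lambda$. ∎

#### Proof of Theorem 3.1:

*Dilation.* Pass to a product space carrying an $n$-dimensional Brownian motion $V(\cdot)$ independent of $\mathcal F_T$. We complete all $\sigma$-fields there, and identify random variables on $\Omega$ with their lifts. Let $\{\mathcal G_t\}$ be the filtration of $(W,V)$, and put

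$$
R=\begin{bmatrix}H^{1/2}\\ (I-H)^{1/2}\end{bmatrix},\qquad \Pi=RR'.
$$

Since $R'R=I$, the $2n\times2n$ matrix $\Pi$ is an orthogonal projection. Its upper left block is $H$. Consider

$$
dp=\frac1p\begin{bmatrix}\Lambda\\ \Gamma\end{bmatrix}'\Pi\begin{bmatrix}\Lambda\\ \Gamma\end{bmatrix}dt+\Lambda'd\widehat W+\Gamma'dV,\qquad p(T)=\gamma.\tag{9}
$$

This is (3) with $(W,V)$, $\Pi$ and $(B,0)$ in place of $W$, $H$ and $B$. By Proposition 3.2, it has a unique $\{\mathcal G_t\}$-adapted solution $(p,\Lambda,\Gamma)$.

When $\Gamma=0$, equation (9) is (3). Every solution of (3) therefore yields a solution of (9), which proves uniqueness for (3). For existence, it suffices to show that $p$ and $\Lambda$ are $\{\mathcal F_t\}$-progressive and that $\Gamma=0$.

*The process $p$ is $\{\mathcal F_t\}$-adapted.* Fix $s<T$ and let

$$
\mathcal G^s_t=\mathcal F_t\vee\sigma\big(V(r)-V(s):s\le r\le t\big),\qquad s\le t\le T.
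$$

Both $\{\mathcal G^s_t\}$ and $\{\mathcal G_t\}$ are Brownian from time $s$ for $(W,V)$. The data of (9) depend only on $W$, so Proposition 3.2 applies on $[s,T]$ in either filtration.

The solution in the smaller filtration is also a solution in the larger one. By uniqueness in the larger one, it coincides with $(p,\Lambda,\Gamma)$ on $[s,T]$. In particular, $p(s)$ is measurable with respect to $\mathcal G^s_s=\mathcal F_s$.

*The integrands.* By (9),

$$
\int_0^t\Lambda\,dr=\langle p,W\rangle(t),\qquad\int_0^t\Gamma\,dr=\langle p,V\rangle(t).
$$

These covariations are the limits in probability of $\sum_j\Delta_jp\,\Delta_jW$ and $\sum_j\Delta_jp\,\Delta_jV$ along partitions of $[0,t]$ with mesh tending to zero.

The first sums are $\mathcal F_t$-measurable. Thus $\int_0^\cdot\Lambda\,dr$ is $\{\mathcal F_t\}$-adapted, and its derivative $\Lambda$ has an $\{\mathcal F_t\}$-progressive version. For the second sums, the independence of $p$ and $V$ gives

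$$
E\Big|\sum_j\Delta_jp\,\Delta_jV\Big|^2=n\,E\sum_j(\Delta_jp)^2\Delta_jt\le nT\,E\max_j(\Delta_jp)^2\longrightarrow0,
$$

because $p$ is bounded and continuous. Hence $\Gamma=0$, and $(p,\Lambda)$ solves (3) in the original filtration. ∎

## 4 Consequences

### Quadratic hedging and mean-variance portfolio selection:

Let $n=m+d$, where the first $m$ components of $W$ drive the stocks, and split $\Lambda=(\Lambda_1,\Lambda_2)$ accordingly. Let $r(\cdot)$ be the interest rate and $\theta(\cdot)$ the $\mathbb R^m$-valued market price of risk. The SRE of the hedging and mean-variance problems is

$$
dp=\Big\{(|\theta|^2-2r)p+2\theta'\Lambda_1+\frac{|\Lambda_1|^2}{p}\Big\}dt+\Lambda'dW,\qquad p(T)=1.\tag{10}
$$

The next statement recovers Theorem 6.1 of Lim (2001).

**Corollary 4.1** *If $r(\cdot)$ and $\theta(\cdot)$ are bounded, then (10) has exactly one solution in the class (2).*

**Proof:** Apply Theorem 3.1 with $A=2r-|\theta|^2$, $B=(-2\theta',0)$, $H=\operatorname{diag}(I_m,0)$ and $\gamma=1$. ∎

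Here $H$ is already a projection, so the dilation is not needed.

### Indefinite quadratic terms:

The restriction $0\le H\le I$ can be removed by a power transformation of the kind used by Zariphopoulou (2001).

**Corollary 4.2** *Suppose that (A) holds, except that $H(\cdot)$ is only assumed to be bounded and symmetric. Then (1) has exactly one solution in the class (2).*

**Proof:** Let $\kappa>0$. By Itô's formula, $(p,\Lambda)\mapsto(p^\kappa,\kappa p^{\kappa-1}\Lambda)$ is a bijection from the solutions of (1) to the solutions of (1) with data

$$
\kappa A,\qquad B,\qquad \tfrac12I+\tfrac1\kappa\big(H-\tfrac12I\big),\qquad\gamma^\kappa .
$$

For large $\kappa$ these data satisfy (A), and Theorem 3.1 applies. ∎

## 5 Conclusion

We have proved existence and uniqueness for the scalar SRE in a Brownian filtration, with bounded coefficients and with the terminal value and $p(\cdot)$ bounded and bounded away from zero. After a dilation, the equation is equivalent to the linear system (4), which the projection theorem solves. A single estimate shows that the ratio (6) is defined on the whole interval, and uniqueness removes the auxiliary noise. The argument uses the boundedness assumptions in (5) and (8), and we make no claim about unbounded parameters or matrix-valued equations.
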